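# Spurious local minima in noiseless nonnegative matrix factorization over rational functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative matrix factorization over rational functions (R-NMF) is often unique, yet its least-squares algorithms can miss the solution on noiseless data. We study rank $r\ge2$ and degree $(2k,2k)$ with $k\ge2$, for sources that are sums of $k$ Lorentzian peaks. We first show that each of the $(rk)!/(k!^r\,r!)$ ways of distributing the peaks among the factors holds a local minimum, and that all but one are spurious. This is true for any distinct peaks when there are more than $4rk$ samples and the columns of the full-rank mixing matrix are close enough. It is also true for any full-rank mixing matrix without orthogonal columns when the peaks are far enough apart on a uniform grid. In rank one, no spurious minimum exists. Then we show that the R-HANLS algorithm fails even with globally optimal projections. For many well-separated peaks of random heights, many Dirichlet-mixed observations and a small random start, its relative squared error stays above $(r-1)/(r+1)-o(1)$ with high probability. A rank-one matrix does essentially as well.

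**Index Terms:** nonnegative matrix factorization, nonnegative rational functions, local minima, block-coordinate descent, projection

## I. Introduction

Nonnegative matrix factorization (NMF) describes a data matrix as $Y=AX^\top$, where the columns of $A$ are nonnegative sources and $X$ holds nonnegative mixing weights. For sampled signals with peaks, it is natural to ask that the sources be nonnegative rational functions. This model, R-NMF, goes back to [2].

Hautecoeur, De Lathauwer, Gillis and Glineur [1] proved that R-NMF is essentially unique when each source has enough poles of its own, refining a result of [3]. They also studied three least-squares algorithms. One of them, R-HANLS, updates one source at a time by projecting on nonnegative rational functions, and they compare five ways of approximating this projection.

In their noiseless experiments, the algorithms do not always find the unique factorization. They name two possible causes: the subproblems are solved inexactly, and the loss may have many local minima. We prove that these local minima exist, and that solving the projections exactly does not rescue R-HANLS.

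The mechanism is simple. A factor of degree $2k$ has room for $k$ peaks. When all this room is in use, a peak cannot pass to another factor without some peak first being dropped, which raises the loss.

The model and our instances are described in Section II. In Section III, we show that rank one has no spurious minimum, while higher ranks can have one for every wrong distribution of the peaks. There are then at least 6434 spurious minima for rank 2 and degree $(16,16)$, and more than $5\cdot10^{12}$ for rank 5 and degree $(10,10)$. In Section IV, we follow R-HANLS with exact projections from a random start. On well-separated peaks, it groups them by height instead of by source, and never revises this choice.

## II. R-NMF with sums of peaks

Let $\tau_1,\dots,\tau_m$ be distinct points of a compact interval $T$, and let $d=2k$. We write $\mathcal R$ for the set of functions $h/g$, where $h$ and $g$ are real polynomials of degree at most $d$, with $h\ge0$ and $g>0$ on $T$. A function is identified with its vector of samples, which determines it when $m>2d$. Norms are Euclidean or Frobenius norms.

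**Definition 1 (R-NMF).** Let $Y\in\mathbb R^{m\times n}$. A pair $(B,Z)$ is *feasible* if $B$ has columns $b_1,\dots,b_r\in\mathcal R$ and $Z$ has columns $z_1,\dots,z_r\in\mathbb R^n_+$. Its loss is
$$F(B,Z)=\|Y-BZ^\top\|^2 .$$
A local minimum of $F$ over feasible pairs is *spurious* if it is not global.

Such a point remains a local minimum in any continuous parametrization that represents it, for example by sums of squares as in [1].

**Definition 2 (Peaks and groupings).** For $p=1,\dots,rk$, let
$$\ell_p(t)=\frac{\kappa}{(t-t_p)^2+w_p^2},\qquad \kappa=\Big(\sum_{i\in\mathbb Z}(1+i^2)^{-2}\Big)^{-1/2},$$
where the pairs $(t_p,w_p)$ are distinct and $w_p>0$. A *grouping* is an unordered partition of the peaks into $r$ sets of size $k$. Given a true grouping $\pi^*=\{P_1,\dots,P_r\}$, heights $H_p>0$, and $X\ge0$ of rank $r$ with columns $x_j$, we set
$$a_j=\sum_{p\in P_j}H_p\ell_p\in\mathcal R,\qquad Y=AX^\top .$$

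The number of groupings is
$$N=\frac{(rk)!}{k!^r\,r!}\ \ge\ (r!)^{k-1}.$$

When $m>(r+1)d$, this factorization is essentially unique, by the argument of [1, Theorem 1]. Indeed, $Y$ has rank $r$, so each column of an exact factor $B$ agrees with a combination of the $a_j$ at the samples, and hence everywhere. Having at most $d$ poles, it involves only one $a_j$.

We will use the following standard continuity property.

**Lemma 1.** *Let $m>2D$. Let $f$ and $f_1,f_2,\dots$ be rational functions of degree at most $(D,D)$ without poles at the samples. Suppose that $f$ has $D$ simple poles and that $f_i\to f$ at the samples. Then $f_i$ eventually has $D$ simple poles, and its poles, residues and value at infinity converge to those of $f$.*

*Proof.* Write $f=h/g$ and $f_i=h_i/g_i$ in lowest terms, with the coefficient vector of $(h_i,g_i)$ of norm one. If $(\tilde h,\tilde g)$ is a limit point, then $\tilde hg-h\tilde g$ has degree at most $2D$ and vanishes at $m$ points, so it is zero. As $h,g$ are coprime and $\deg g=D$, the pair $(\tilde h,\tilde g)$ is a nonzero multiple of $(h,g)$. ∎

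## III. Local minima

### A. Existing results on local minima

Unconstrained low-rank factorization has no spurious local minimum [4]. Rational least-squares approximation can have many when the target is outside the model [5], and approximate NMF is NP-hard already in rank two [6]. Neither fact concerns exact data. For exact data, absence of spurious minima is known for certain rational models in system identification [7]. We know of no earlier result on the local minima of noiseless R-NMF.

The idea of creating bad optima from distant components comes from Gaussian mixtures [8] and $k$-means [9]. In [8], it also gives a failure theorem for random initialization. In those models, a bad optimum typically spends several centers on one component. In ours, every peak is found and only the grouping is wrong.

### B. Rank one

We use the segment that underlies the quasiconvexity of rational Chebyshev approximation [10].

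**Proposition 1.** *The projection on $\mathcal R$ of an element of $\mathcal R$ has no spurious local minimum. Neither has R-NMF with $r=1$ and $Y=ax^\top\neq0$, where $a\in\mathcal R$ and $x\ge0$.*

*Proof.* Let $f=h/g$ and $f^*=h^*/g^*$ be in $\mathcal R$. For $0\le u\le1$, we have
$$f_u=\frac{(1-u)h+uh^*}{(1-u)g+ug^*}\in\mathcal R,\qquad f_u-f^*=\frac{(1-u)g}{(1-u)g+ug^*}\,(f-f^*). \tag{1}$$
Every nonzero residual shrinks along this path, which proves the first claim.

Let $(b,z)$ be a local minimum with $bz^\top\ne0$. As a function of $b$, the loss is $\|z\|^2\|b-\lambda a\|^2$ plus a constant, with $\lambda=\langle x,z\rangle/\|z\|^2\ge0$. Hence $b=\lambda a$ and $\lambda>0$. As a function of $z$, the loss is then $\|a\|^2\|x-\lambda z\|^2$, so it is zero.

If $b=0$, a small move of $z$ towards $x$ keeps the loss and makes $\langle x,z\rangle>0$. Replacing $b$ by a small multiple of $a$ then lowers the loss. The case $z=0$ is symmetric, using (1). ∎

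From now on, $r\ge2$ and $k\ge2$.

### C. Arbitrary peaks

**Theorem 1.** *Fix the peaks, their heights, $m>2rd$ sample points, and $\bar x\in\mathbb R^n_+$ with entries summing to one. There are $\gamma,\varepsilon>0$ such that the following holds whenever the columns of $X$ sum to one and lie within $\varepsilon$ of $\bar x$.*

1. *The feasible pairs with $F<\gamma$ split into $N$ nonempty, relatively open sets $V_\pi$, one for each grouping.*
2. *Each $V_\pi$ contains a local minimum, which is spurious unless $\pi=\pi^*$.*
3. *A continuous descent path cannot leave $V_\pi$. Neither can a descent step that changes $Z$ and at most one column of $B$.*

*Proof.* The function $y=\sum_ja_j$ has $rd$ simple nonreal poles, and $Y\mathbf 1=y$. For a feasible pair, $\tilde y=\sum_s(\mathbf 1^\top z_s)\,b_s$ has degree at most $(rd,rd)$ and satisfies $\|y-\tilde y\|^2\le nF$.

Surround the poles of $y$ by disjoint closed discs of equal radius that miss the real axis. By Lemma 1, there is $\gamma>0$, independent of $X$, such that $F<\gamma$ forces $\tilde y$ to have one simple pole in each disc, with bounded residue. Each $b_s$ has at most $d$ poles. Therefore every $z_s$ is nonzero, and each $b_s$ owns exactly $k$ conjugate pairs of these poles. This defines a grouping $\pi$, and we put the pair in $V_\pi$.

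By Lemma 1 applied to each $b_s$, the grouping is locally constant, so $V_\pi$ is open. Any $r-1$ groups determine the last one, and statement 3 follows.

For $\pi=\{G_1,\dots,G_r\}$, take $b_s=\sum_{p\in G_s}H_p\ell_p$ and $z_s=\bar x$. Then
$$F=\Big\|\sum_ja_j(x_j-\bar x)^\top\Big\|^2\le\varepsilon^2\Big(\sum_j\|a_j\|\Big)^2,$$
which is below $\gamma$ for small $\varepsilon$. So $V_\pi$ is nonempty.

Take a minimizing sequence in $V_\pi$, scaled so that $\mathbf 1^\top z_s=1$. Then $Z$, the poles and the residues stay in compact sets. So do the values of the $b_s$ at infinity, because $0\le b_s\le\tilde y$ at the samples. A subsequence converges to a feasible pair with $F<\gamma$, and this pair lies in $V_\pi$ because the grouping is locally constant. It minimizes $F$ on an open set, so it is a local minimum. By uniqueness, $F$ vanishes only in $V_{\pi^*}$. ∎

The shape of the peaks matters little here. The proof needs only that $y$ has $rd$ simple nonreal poles and splits into elements of $\mathcal R$ according to each grouping. By partial fractions, this holds for any sources in $\mathcal R$ with $rd$ distinct nonreal poles, once a large enough constant is added to them.

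The number of components in Theorem 1 cannot be much larger.

**Proposition 2.** *For any $Y$ and $\gamma$, the feasible pairs with $F<\gamma$ form at most $25(8mr+8)^{r(2d+3+n)}$ connected components.*

*Proof.* Take $T=[-1,1]$. By the Markov–Lukács theorem, the elements of $\mathcal R$ are the functions
$$\frac{h_1^2+(1-t^2)h_2^2}{g_1^2+(1-t^2)g_2^2+\epsilon^2},\qquad \epsilon\neq0,$$
where $h_1,g_1$ have degree at most $k$ and $h_2,g_2$ at most $k-1$. Write the entries of $Z$ as squares. This uses $v=r(2d+3+n)$ variables.

After clearing denominators, the set is a continuous image of a union of sign conditions on two polynomials of degree at most $\Delta=4mr+4$. The second polynomial is the product of the $\epsilon$'s. The sign conditions of two such polynomials have at most $25\Delta(2\Delta-1)^{v-1}$ components in total [11]. ∎

For $m=2rd+1$ and $n=r\le d\le r^{O(1)}$, the largest possible number of components is therefore $\exp(\Theta(rd\log r))$.

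### D. Arbitrary mixing

In Theorem 1, the matrix $Y$ is close to rank one. We now show that the same traps occur in well-conditioned problems.

For the rest of the paper, we use *separated peaks*: for an integer $L\geq 4$,
$$m=(rk+1)L,\qquad \tau_i=i,\qquad T=[1,m],\qquad t_p=pL,\qquad w_p=1.$$
Up to an affine change of variable, this is a uniform grid on any interval. As $L\to\infty$, the $\ell_p$ become orthonormal, so the sources become orthogonal.

We take $\|x_j\|=1$ and set $v_p=H_px_j$ for $p\in P_j$, so that $Y=\sum_p\ell_pv_p^\top$. For a group $G$ and a grouping $\pi$, let
$$M_G=\sum_{p\in G}v_pv_p^\top,\qquad \Lambda(\pi)=\sum_{G\in\pi}\big(\operatorname{tr}M_G-\lambda_{\max}(M_G)\big).$$
Thus $\Lambda(\pi)$ is the least squared error when the vectors of each group are replaced by multiples of a single vector. It is positive unless $\pi=\pi^*$.

**Theorem 2.** *Fix the heights and a matrix $X\ge0$ of rank $r$ with no two orthogonal columns. For all large $L$, every grouping $\pi$ has a local minimum whose poles are grouped according to $\pi$, and whose loss tends to $\Lambda(\pi)$ as $L\to\infty$. In particular, there are at least $N-1$ spurious local minima, distinct up to scaling and permutation.*

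*Proof.* Let $\pi=\{G_1,\dots,G_r\}$. The Gram matrix of $(v_p)_{p\in G_s}$ has positive entries. By the Perron–Frobenius theorem, the largest eigenvalue of $M_{G_s}$ is simple, and it has a unit eigenvector $z_s^*\ge0$ with $\langle v_p,z_s^*\rangle>0$ for $p\in G_s$.

Consider nonnegative unit vectors $z_s$ and the functions
$$b_s(t)=\frac{q_s}{\sqrt m}+\sum_{p\in G_s}\phi_p(t-pL),\qquad \phi_p(t)=\operatorname{Im}\frac{\nu_p}{t-\zeta_p},$$
with $q_s\in\mathbb R$ and $\nu_p,\zeta_p\in\mathbb C$. Let $\xi$ collect all these parameters, and let $\xi^*$ be the point
$$z_s=z_s^*,\qquad q_s=0,\qquad \zeta_p=\mathrm i,\qquad \nu_p=\kappa\langle v_p,z_s^*\rangle .$$
Fix a compact neighborhood $\mathcal K$ of $\xi^*$, independent of $L$, on which $\nu_p\ne0$ and $\operatorname{Im}\zeta_p\ge1/2$.

On $\mathcal K$ we have $|\phi_p(t)|\le C/(1+|t|)$. Translates centered at different peaks therefore have inner product $O(\log L/L)$. A translate and the constant $m^{-1/2}$ have inner product $O(\log L/\sqrt L)$, and the part of a translate outside $T$ has squared norm $O(1/L)$. Hence $F$ converges uniformly on $\mathcal K$ to the continuous function
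$$F_\infty=\sum_s\sum_{p\in G_s}\sum_{i\in\mathbb Z}\Big\|\frac{\kappa}{1+i^2}\,v_p-\phi_p(i)z_s\Big\|^2+\Big\|\sum_sq_sz_s\Big\|^2 .$$

For each $s$, the inner double sum is the error of a rank-one approximation of a matrix whose Gram matrix is $M_{G_s}$. It is minimal only at the values of $z_s,\nu_p,\zeta_p$ given by $\xi^*$. When $q\ge0$, the last term is at least $\sum_sq_s^2$. So $\xi^*$ is the only minimizer of $F_\infty$ on $\mathcal K\cap\{q\ge0\}$, and $F_\infty(\xi^*)=\Lambda(\pi)$.

The feasible points of $\mathcal K$ form a compact set containing $\xi^*$. Let $\xi^L$ minimize $F$ on this set. The constraint $b_s(1)\ge0$ gives $q_s\ge-O(L^{-1/2})$. Every limit point of $\xi^L$ thus has $q\ge0$ and $F_\infty\le\Lambda(\pi)$, so $\xi^L\to\xi^*$.

For large $L$, the point $\xi^L$ is therefore interior to $\mathcal K$. By Lemma 1, every feasible pair near it has parameters in $\mathcal K$, after the columns of $Z$ are normalized. Hence it is a local minimum. ∎

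## IV. R-HANLS with exact projections

Local minima do not by themselves defeat R-HANLS, because a global projection can move poles arbitrarily far. We therefore follow the algorithm from its start.

A *sweep* of R-HANLS [1, Algorithm 2] first updates $b_1,\dots,b_r$ and then $z_1,\dots,z_r$:
$$b_s\leftarrow\bigg[\frac{Yz_s-\sum_{j\ne s}\langle z_j,z_s\rangle b_j}{\|z_s\|^2}\bigg]_{\mathcal R},\qquad z_s\leftarrow\bigg[\frac{Y^\top b_s-\sum_{j\ne s}\langle b_j,b_s\rangle z_j}{\|b_s\|^2}\bigg]_{+}. \tag{2}$$
The projection on $\mathcal R$ need not be attained. We say that the algorithm has *tolerance* $\theta$ if each update of $b_s$ brings $F$ within $\theta$ of its infimum over $b_s\in\mathcal R$. Exact projections are a special case. Replacing $(b_s,z_s)$ by $(\lambda b_s,z_s/\lambda)$ does not affect the products generated by (2), so we normalize $\|z_s\|=1$ between sweeps.

In this section, the heights lie in $[1,2]$. We write $o(1)$ for a number, vector or matrix whose norm tends to zero as $L\to\infty$ and $\theta\to0$, uniformly in $n$ and in the iteration.

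### A. The projection selects $k$ peaks

Call $\{i:|i-pL|\le L/4\}$ the *core* of peak $p$. Let $u_p$ be the restriction of $\ell_p$ to its core, normalized. The $u_p$ are nonnegative and orthonormal, their $\ell_1$ norms are bounded, and $u_p=\ell_p+o(1)$. For any vector $f$, write
$$f=\sum_pf[p]\,u_p+f^\perp,\qquad f[p]=\langle f,u_p\rangle .$$

**Lemma 2.** *There is an absolute constant $C$ such that, for every $f\in\mathcal R$, at most $k$ of the coefficients $f[p]$ exceed $C\|f\|/\sqrt L$.*

*Proof.* Each stretch before, between and after the cores has at least $L/4$ samples. It therefore contains a sample where $f\le\lambda:=2\|f\|/\sqrt L$. If $f$ exceeded $\lambda$ in $k+1$ cores, it would cross a slightly higher level $2k+2$ times, which is impossible in degree $2k$. On every other core, $f[p]\le\lambda\|u_p\|_1$. ∎

**Lemma 3.** *Fix $\mu,C_0>0$ and consider the update of $b_s$, with $z_1,\dots,z_r$ of unit norm. Let $J$ be a set of indices other than $s$, and let $G_s$ and $G_j$, $j\in J$, be disjoint sets of $k$ peaks. Suppose that $\|b_j\|\le\theta$ for $j\notin J\cup\{s\}$, and that for $j\in J$,*
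$$\|b_j\|\le C_0,\qquad \|b_j^\perp\|\le\frac{\mu}{2r},\qquad b_j[p]\ge\mu\quad(p\in G_j). \tag{3}$$
*Define the scores*
$$\sigma_p=\begin{cases}\langle v_p,z_s\rangle-\langle z_j,z_s\rangle\,b_j[p]&\text{if }p\in G_j,\ j\in J,\\ \langle v_p,z_s\rangle&\text{otherwise.}\end{cases}$$
*If $\sigma_p\ge\max(\sigma_q,0)+\mu$ for all $p\in G_s$ and $q\notin G_s$, then the update returns*
$$b_s=\sum_{p\in G_s}\sigma_pu_p+o(1). \tag{4}$$

*Proof.* Let $y$ be the vector to be projected and $f$ the result. Both have bounded norm, since $0\in\mathcal R$. By (3) and Lemma 2, $b_j[p]=o(1)$ for $j\in J$ and $p\notin G_j$. Hence
$$y[p]=\sigma_p+o(1),\qquad y^\perp=-\sum_{j\in J}\langle z_j,z_s\rangle\,b_j^\perp+o(1).$$
In particular, $\|y^\perp\|\le\mu/2+o(1)$.

Let $G$ index the $k$ largest coefficients of $f$. The others are $o(1)$ by Lemma 2. The projection maximizes $2\langle y,f\rangle-\|f\|^2$ up to $\theta$. Comparing $f$ with $\sum_{p\in G_s}\sigma_p\ell_p\in\mathcal R$ gives
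$$\sum_{p\in G_s}\sigma_p^2\le\sum_{p\in G}\big(2\sigma_pf[p]-f[p]^2\big)+2\langle y^\perp,f^\perp\rangle-\|f^\perp\|^2+o(1). \tag{5}$$

As $f[p]\ge0$, the right side is at most $\sum_{p\in G}\max(\sigma_p,0)^2+\mu^2/4+o(1)$. If $G\ne G_s$, this last sum is at most $\sum_{p\in G_s}\sigma_p^2-\mu^2$, a contradiction. So $G=G_s$.

Now $G$ is disjoint from each $G_j$, $j\in J$. Since $b_j$ and $f$ are nonnegative,
$$\langle b_j^\perp,f^\perp\rangle=\langle b_j,f\rangle-\sum_pb_j[p]f[p]\ge-o(1).$$
Thus $\langle y^\perp,f^\perp\rangle\le o(1)$, and (5) becomes
$$\sum_{p\in G_s}(f[p]-\sigma_p)^2+\|f^\perp\|^2\le o(1).\qquad∎$$

Note that (3) allows a fixed error in $b_j^\perp$, while the error in (4) is $o(1)$. This is why errors do not accumulate over the sweeps.

### B. Failure from a random start

Sort the peaks by decreasing height and cut the list into blocks $G_1,\dots,G_r$ of size $k$. We assume that peaks in different blocks have different heights. The *imbalance* $\omega$ measures how unevenly the sources contribute to the blocks:
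$$W_{sj}=\sum_{p\in G_s\cap P_j}H_p^2,\qquad W_s=\sum_jW_{sj},\qquad \omega=\max_{s,j}\Big|\frac{rW_{sj}}{W_s}-1\Big| .$$

**Theorem 3.** *Let $0<\rho<1$, $\alpha>0$ and $1/2<\beta\le1$. Fix heights in $[1,2]$ as above, with $\omega\le\rho/(200r^{3/2})$. For every $\eta>0$, there are $L_0$ and $\theta>0$, independent of $n$, with the following property.*

*Let $L\ge L_0$, and let the feasible starting pair $(B^0,Z^0)$ have $\|b_s^0\|\le\theta$ and $\|z_s^0\|=1$. Suppose that*
$$|\langle x_i,x_j\rangle-\rho|\le\theta,\quad |\langle z_i^0,z_j^0\rangle-\beta|\le\theta\quad(i\ne j),\qquad |\langle x_i,z_j^0\rangle-\alpha|\le\theta\quad(\text{all }i,j).$$
*Then, after every sweep of R-HANLS with tolerance $\theta$,*
$$F\ge\Big((1-\omega)(1-\rho)\big(1-\tfrac1r\big)-\eta\Big)\|Y\|^2 .$$
*In comparison, some rank-one matrix has squared error at most $\big((1-\rho)(1-\frac1r)+\eta\big)\|Y\|^2$.*

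*Proof.* Set
$$M=\sum_jx_jx_j^\top,\qquad e=\frac{\sum_jx_j}{\|\sum_jx_j\|},\qquad c=\sqrt{\frac{1+(r-1)\rho}{r}},\qquad\delta=\frac c{20}.$$
Then $\langle x_j,e\rangle=c+o(1)$ and $Me=rc^2e+o(1)$. The other $r-1$ nonzero eigenvalues of $M$ are $1-\rho+o(1)$. Moreover,
$$M_{G_s}=\frac{W_s}{r}(M+E_s),\qquad\|E_s\|\le r\omega\le\frac{\rho\delta}{10},$$
where we used $c\ge r^{-1/2}$. Fix $\mu>0$ smaller than $c/2$, than $\alpha(2\beta-1)$, and than $\alpha$ times the smallest height gap between two blocks.

We prove by induction that (4) holds at every update of every $b_s$, and that after each sweep and normalization,
$$\tan\angle(z_s,e)\le\delta,\qquad b_s[p]\ge(c-2\delta)H_p\quad(p\in G_s). \tag{6}$$

*Update of $Z$.* Suppose that (4) holds for all $s$ in the current sweep. Then $\langle b_j,b_s\rangle=o(1)$ for $j\ne s$. By (2), the new $z_s$ equals $\bar z_s+o(1)$, where
$$\bar z_s=\frac{\sum_{p\in G_s}\sigma_pv_p}{\sum_{p\in G_s}\sigma_p^2}=\frac{M_{G_s}z_s}{\langle z_s,M_{G_s}z_s\rangle}\ge0 .$$
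We have $\|\bar z_s\|\le2/\mu$ because $\sigma_p\geq\mu$, and $\|\bar z_s\|\ge1$ because $\langle\bar z_s,z_s\rangle=1$. Normalization multiplies $b_s$ by $\|\bar z_s\|+o(1)$. So (3) holds both before and after this step, with a constant $C_0$ that depends only on $k$ and $\mu$.

*First sweep.* When $b_s$ is updated, we take $J=\{1,\dots,s-1\}$. Peaks in $G_s,\dots,G_r$ have score $\alpha H_p+o(1)$. Peaks in earlier blocks have score $\alpha(1-\beta)H_p+o(1)$, which is at most $2\alpha(1-\beta)+o(1)$. By the choice of $\mu$, Lemma 3 applies and gives (4). It follows that
$$\alpha\bar z_s=\sum_j\frac{W_{sj}}{W_s}\,x_j+o(1),\qquad\|\alpha\bar z_s-ce\|\le\omega+o(1).$$
So $\tan\angle(\bar z_s,e)\le\omega/(c-\omega)+o(1)$, and after normalization $b_s[p]\ge(c-\omega)H_p-o(1)$ on $G_s$. As $\omega\le c^2/200$, we obtain (6).

*Later sweeps.* Assume (6), and take for $J$ all indices other than $s$. For $p\in G_s$,
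$$\sigma_p\ge(c-\delta)H_p-o(1)\ge0.9\,c .$$
For $q\in G_j$ with $j\ne s$, we use $\langle z_j,z_s\rangle\ge1-2\delta^2$ to get
$$\sigma_q\le H_q\big(c+\delta-(1-2\delta^2)(c-2\delta)\big)+o(1)\le8\delta=0.4\,c .$$
Lemma 3 again gives (4). The new $b_s$ satisfies the second bound in (6), so the argument applies to each $s$ in turn. This bound survives normalization because $\|\bar z_s\|\ge1$.

For the first bound in (6), write $z_s$ as a positive multiple of $e+e'$, with $e'\perp e$ and $\|e'\|\le\delta$. Then $\bar z_s$ is a positive multiple of $(M+E_s)(e+e')$. The component of this vector along $e$ is at least $1+\rho-2r\omega-o(1)\ge1$. Its orthogonal component has norm at most
$$(1-\rho)\delta+2r\omega+o(1)\le\big(1-\tfrac45\rho\big)\delta+o(1).$$
This completes the induction.

*The loss.* After any sweep, $BZ^\top=\sum_s\sum_{p\in G_s}b_s[p]\,u_pz_s^\top+o(1)$, while $Y=\sum_pu_pv_p^\top+o(1)$. Therefore $F\ge\Lambda(\{G_1,\dots,G_r\})-o(1)$. Since $M_{G_s}\succeq(1-\omega)(W_s/r)M$, monotonicity of the eigenvalues gives
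$$F\ge(1-\omega)(1-\rho)\frac{r-1}{r}\sum_sW_s-o(1).$$
Finally, $\|Y\|^2=\sum_sW_s+o(1)$. The rank-one matrix $Yee^\top$ has squared error $(1-c^2)\|Y\|^2+o(1)$, and $1-c^2=(1-\rho)(1-1/r)$. ∎

We now apply this to the random mixing used in the experiments of [1].

**Corollary 1.** *Let the rows of $X$ be independent Dirichlet vectors with parameters $1/r$, and let the entries of $Z^0$ be independent and uniform on $[0,1]$. Normalize the columns of both. Let $\eta>0$, and suppose that one of the following holds:*

- *$r$ divides $k$, and each source has $k/r$ peaks of each height $2-s/r$, for $s=1,\dots,r$;*
- *the heights are independent and uniform on $[1,2]$, and $k$ is large enough in terms of $r$ and $\eta$.*

*Suppose that $n$ and $L$ are large enough, and that the tolerance and $\|B^0\|$ are small enough. Then, with probability at least $1-\eta$, after every sweep,*
$$F\ge\Big(\frac{r-1}{r+1}-\eta\Big)\|Y\|^2 .$$
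*The same holds simultaneously for any fixed number of independent restarts.*

*Proof.* A Dirichlet row has moments $\mathbb E\,X_{1i}=1/r$, $\mathbb E\,X_{1i}^2=(r+1)/(2r^2)$, and $\mathbb E\,X_{1i}X_{1j}=1/(2r^2)$ for $i\neq j$. By the law of large numbers, as $n\to\infty$ the inner products in Theorem 3 tend to
$$\rho=\frac1{r+1},\qquad\alpha=\sqrt{\frac3{2(r+1)}},\qquad\beta=\frac34 ,$$
for every restart. In the first case, $\omega=0$. In the second, the heights are almost surely distinct. As $k\to\infty$, the block boundaries tend to the quantiles of the uniform law, so $\omega\to0$ in probability. It remains to apply Theorem 3, with $(1-\rho)(1-1/r)=(r-1)/(r+1)$. ∎

A small $B^0$ is what the usual optimal scaling of a starting point [12] produces here. Let $B^0$ sample fixed positive functions on the rescaled interval. Then $\langle Y,B^0Z^{0\top}\rangle$ is bounded, while $\|B^0Z^{0\top}\|$ grows like $\sqrt m$. The best multiple of $B^0Z^{0\top}$ therefore has norm $O(m^{-1/2})$, and by nonnegativity so does each scaled column of $B^0$.

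### C. Discussion

The instances of Corollary 1 are noiseless, well conditioned and uniquely factorizable. The smallest has rank 2 and degree $(4,4)$. They are also easy once the data is consulted, since row $pL$ of $Y$ is $\kappa v_p^\top+o(1)$ and reveals a column of $X$.

Indeed, suppose that $\rho<1/2$, $B^0=0$ and $Z^0=X+o(1)$. When $b_s$ is first updated, the peaks of $P_s$ have score at least $1-o(1)$, and all others have score at most $2\rho+o(1)$. By Lemma 3, the loss is $o(1)$ as soon as the columns of $B$ have been updated once. On these instances, a better start succeeds where a better projection cannot.

Our results have limits. They concern equal, even degrees of at least 4, with the rank and degree of the model matching those of the sources. The thresholds $\varepsilon$ and $L_0$ are not explicit. Theorem 3 concerns near-optimal projections, and does not describe the warm-started local solvers tested in [1]. It also does not cover a global update of all columns of $B$ at once, which can exchange peaks between factors.

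## V. Conclusion

Noiseless R-NMF has no spurious local minimum in rank one. From rank two on, it can have one for every wrong grouping of the poles, even when the factorization is unique and well conditioned. For separated peaks and a small random start, R-HANLS with exact projections can remain forever at the error of a rank-one approximation. Work on the projection alone therefore cannot give it a general recovery guarantee from such a start.

Promising directions are data-driven initialization, steps that exchange poles between factors, and models with spare poles. We leave open how many spare poles are needed to remove the spurious minima.

## References

[1] C. Hautecoeur, L. De Lathauwer, N. Gillis and F. Glineur, "Least-squares methods for nonnegative matrix factorization over rational functions," arXiv:2209.12579, 2022.

[2] C. Hautecoeur, F. Glineur and L. De Lathauwer, "Hierarchical alternating nonlinear least squares for nonnegative matrix factorization using rational functions," *Proc. EUSIPCO*, 2021.

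[3] O. Debals, M. Van Barel and L. De Lathauwer, "Löwner-based blind signal separation of rational functions with applications," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[4] P. Baldi and K. Hornik, "Neural networks and principal component analysis: Learning from examples without local minima," *Neural Networks*, vol. 2, 1989.

[5] D. Braess, *Nonlinear Approximation Theory*. Springer, 1986.

[6] A. Vandaele, "Strong NP-hardness of rank-2 nonnegative matrix factorization," arXiv:2610.21874, 2026.

[7] T. Söderström and P. Stoica, "Some properties of the output error method," *Automatica*, vol. 18, 1982.

[8] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan, "Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences," *Proc. NIPS*, 2016.

[9] W. Qian, Y. Zhang and Y. Chen, "Structures of spurious local minima in k-means," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

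[10] E. W. Cheney, *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[11] S. Basu, R. Pollack and M.-F. Roy, "On the Betti numbers of sign conditions," *Proc. Amer. Math. Soc.*, vol. 133, 2005.

[12] N. Gillis and F. Glineur, "Accelerated multiplicative updates and hierarchical ALS algorithms for nonnegative matrix factorization," *Neural Computation*, vol. 24, 2012.
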